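# Optimality Conditions for Semivectorial Bilevel Optimal Control Problems with Singular or Constrained Followers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader controls a linear system with free terminal state, together with $p$ followers who reply with a Pareto optimal control. Bonnel and Morgan stated optimality conditions for the leader when the replies are weakly efficient, the followers' problem is unconstrained and linear-quadratic, and every follower's control weight is positive definite. We go beyond this setting in two directions.

First, for unconstrained linear-quadratic followers and a fixed final time, we require only the sum of the control weights to be positive definite. We show that the part of the reply seen by the leader extends continuously to a compact space of weighted hierarchies if and only if a boundedness hypothesis holds. Under that hypothesis we obtain optimistic and pessimistic conditions over the efficient and the properly efficient sets.

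Second, we allow any closed convex control set for the followers, whose costs are convex, $C^2$ with bounded Hessians, and strongly convex in their control. We prove a maximum principle for the pessimistic leader with free final time. One of its two transversality inequalities needs the leader's control to be bounded near the final time.

In both settings the pessimistic multiplier is a probability measure on worst replies. With two followers, every probability measure on the weights is the unique multiplier of some problem. In particular, the single-weight pessimistic conditions in the working paper of Bonnel and Morgan are false in general.

## 1 Introduction

This paper extends, and in the pessimistic case corrects, the optimality conditions given by Bonnel and Morgan [3] for semivectorial bilevel optimal control problems. Existence for these problems is studied in [4]. A leader announces a control and a final time, and $p$ cooperating followers reply with a Pareto optimal control. There are many such replies, and the leader may rate a decision in two ways:

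(i) by the reply that is best for him (the *optimistic* problem);

(ii) by the reply that is worst for him (the *pessimistic* problem).

The conditions of [3, Theorems 7–10] concern weakly efficient replies of unconstrained linear-quadratic followers. Each follower's cost must be positive definite in the whole control vector, which excludes the usual game in which each player pays only for his own control. The efficient and properly efficient versions, and constrained followers, appear in [3] without conditions for the upper level.

The closest earlier work falls into the following groups.

- Optimization over the Pareto set of a control problem, without a leader's control function [2, 5, 12].
- Semivectorial or pessimistic bilevel programs in finite dimension [8, 9, 13].
- Optimistic bilevel control with a scalar lower level [22, 14]. For a class of such problems, [11] obtains M-stationarity, a finer type of condition than our convexified inclusion (14).
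- Minimax problems. The use of a measure on the worst cases is classical, see Danskin [7] and Vinter [20]. Vinter's maximum principle treats families of initial value problems on a fixed interval. Here each weight produces a two-point boundary value problem, whose initial costate depends on the weight and on the leader's entire control.
- Degenerating weights in finite dimension. Weighted least squares operators are bounded uniformly in the weights [17, 18], and their limits are layered least squares operators [19]. Pareto optima can be described by successive weighted optimizations [6]. These results suggested our hierarchies. The uniform bound can fail for control problems (Remark 1).

We first study linear-quadratic followers with singular control weights and a fixed final time. Their reply need not extend continuously to the closed simplex of weights. We show that the part seen by the leader extends to a larger compact space exactly when a boundedness hypothesis $(\mathcal B)$ holds (Theorem 1). Under $(\mathcal B)$ this gives conditions over the efficient and properly efficient sets (Theorems 2 and 3). Theorem 4 shows that no finite number of worst replies suffices in general. We then turn to smooth, strongly convex followers with control constraints, whose reply need not be differentiable, and prove a pessimistic maximum principle with free final time (Theorem 5).

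We do not treat terminal constraints, followers who are both singular and constrained, or the transversality condition for the final time in the singular case.

## 2 Preliminaries and problem statement

Let $t_0<\underline t\le\bar t<T$ and $\mathcal T=[\underline t,\bar t]$. The leader chooses $d=(t_1,u)$ in a set $\mathcal D\subset\mathcal T\times L^2([t_0,T];\mathbb R^{m_l})$. The followers choose $v\in L^2([t_0,t_1];\mathbb R^m)$ with values in a nonempty closed convex set $U$. The state $x(t)\in\mathbb R^n$ satisfies
$$\dot x=A(t)x+B_l(t)u+B(t)v,\qquad x(t_0)=x_0, \tag{1}$$
where the matrices are continuous. The costs are
$$J_l=\int_{t_0}^{t_1}f_l(t,u,v,x)\,dt,\qquad J_i=\psi_i(x(t_1))+\int_{t_0}^{t_1}f_i(t,u,v,x)\,dt\quad(1\le i\le p).$$
The letter $C$ denotes constants that may change from line to line. The following assumptions hold throughout.

- The functions $f_l$ and $f_i$, their gradients in $(v,x)$, and the Hessians of $f_i$ in $(v,x)$ exist and are continuous in all variables.
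- Each $f\in\{f_l,f_1,\dots,f_p\}$ satisfies $|f(t,u,0,0)|\le C(1+|u|^2)$ and $|\nabla_{(v,x)}f|\le C(1+|u|+|v|+|x|)$.
- The functions $f_i(t,u,\cdot,\cdot)$ and $\psi_i\in C^2$ are convex, with Hessians bounded by $C$.

For $\sigma=e,we,pe$, let $\mathcal E_\sigma(d)$ be the set of efficient, weakly efficient and properly efficient [10] controls for $(J_1,\dots,J_p)$, respectively. Thus $\mathcal E_{pe}\subset\mathcal E_e\subset\mathcal E_{we}$. The optimistic and pessimistic problems are
$$(\mathrm O)_\sigma\quad\min_{d\in\mathcal D,\ v\in\mathcal E_\sigma(d)}J_l,\qquad\qquad(\mathrm P)_\sigma\quad\min_{d\in\mathcal D}\ \sup_{v\in\mathcal E_\sigma(d)}J_l .$$

Let $\Delta$ be the unit simplex of $\mathbb R^p$ and $\Delta^\circ$ the set of its points with positive coordinates. Write $J_\theta=\sum\theta_iJ_i$, and define $f_\theta,\psi_\theta$ likewise. By the scalarization theorem for convex problems ([10], [3, Theorem 1]), $v$ is weakly (resp. properly) efficient if and only if it minimizes $J_\theta$ for some $\theta\in\Delta$ (resp. $\Delta^\circ$).

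We consider two cases.

**(LQ)** Here $U=\mathbb R^m$ and $\mathcal D=\{t_1\}\times\mathcal U_l$, where $\mathcal U_l$ is nonempty and convex. The followers' costs are given by
$$f_i=x^TQ_i(t)x+v^TR_i(t)v,\qquad\psi_i=x^TF_ix,$$
with continuous, symmetric, positive semidefinite matrices such that $\sum_iR_i(t)>0$ for all $t$. The gradient $\nabla_uf_l$ exists, is continuous, and is bounded by $C(1+|u|+|v|+|x|)$.

**(SC)** A nonempty compact convex set $\Theta\subset\Delta$ and $\alpha>0$ are given, with $\nabla^2_{vv}f_\theta\ge\alpha I$ for all $\theta\in\Theta$. The set $U$ is any nonempty closed convex set, and
$$\mathcal D=\{(t_1,u):\ t_1\in\mathcal T,\ u(t)\in U_l\text{ a.e.},\ u=0\text{ after }t_1,\ \|u\|_2\le\rho\}.$$
Here $0<\rho\le\infty$, and $U_l$ is a closed, possibly nonconvex set containing $0$.

The setting of [3, Section 6] falls under (SC) with $\Theta=\Delta$, since setting $u=0$ after $t_1$ changes no cost. For a fixed final time it also falls under (LQ).

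## 3 The lower level problem

### 3.1 The case (LQ): extension of the reply to hierarchies

Write the solution of (1) as $x=x^u+Kv$, where $x^u$ corresponds to $v=0$. Put $Y_i=L^2\times L^2\times\mathbb R^n$, with the $L^2$ spaces taken over $[t_0,t_1]$, and $Y=\prod_iY_i$. Define
$$L_iv=\big(R_i^{1/2}v,\ Q_i^{1/2}Kv,\ F_i^{1/2}(Kv)(t_1)\big),\qquad a_i(u)=\big(0,\ Q_i^{1/2}x^u,\ F_i^{1/2}x^u(t_1)\big).$$
Then $J_i=\|L_iv+a_i(u)\|^2$. For $I\subset\{1,\dots,p\}$ let $L_I=(L_i)_{i\in I}$, and let $L=L_{\{1,\dots,p\}}$.

Fix an orthogonal projector $P$ of $\mathbb R^m\times\mathbb R^n$ such that $f_l(t,u,v,x)=f_l(t,u,P(v,x))$. The identity is always allowed. Put $L_0v=P(v,Kv)$; this is the part of the reply that the leader sees.

For $\theta\in\Delta^\circ$ and $a\in Y$, the function $\sum\theta_i\|L_iv+a_i\|^2$ has the unique minimizer
$$v_\theta(a)=-\Big(\sum\theta_iL_i^*L_i\Big)^{-1}\sum\theta_iL_i^*a_i. \tag{2}$$
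Set $\Gamma_\theta a=L_0v_\theta(a)$. Our hypothesis is
$$(\mathcal B)\qquad\sup_{\theta\in\Delta^\circ}\|\Gamma_\theta a\|<\infty\quad\text{for every }a\in Y.$$
In words, whatever targets the followers track, the leader sees a bounded set of properly efficient replies.

**Proposition 1.** *Suppose that for each nonempty $I$, either $L_I$ has closed range or $\|L_0v\|\le C\|L_Iv\|$ for all $v$. Then $(\mathcal B)$ holds. In particular it holds in each of the following situations:*

*(a) $R_i(t)>0$ for all $i,t$;*

*(b) the $R_i$ are constant, and $Q_i=0$ whenever $R_i$ is singular;*

*(c) $Q_i(t)>0$ for all $i,t$, $f_l$ does not depend on $v$, and $P(v,x)=(0,x)$.*

*Proof.* There are finitely many orderings of the weights, so we may assume $\theta_1\ge\dots\ge\theta_p$. Let $v=v_\theta(a)$. Suppose that $L_{\{1,\dots,j-1\}}$ has closed range and that $\|L_iv\|\le C\|a\|$ for $i<j$. Then there is $v'$ with $\|v'\|\le C\|a\|$ and $L_iv'=L_iv$ for $1\le i<j$. For $j=1$ take $v'=0$. Comparing $v$ with $v'$ gives
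$$\theta_j\|L_jv+a_j\|^2\le\sum_{i\ge j}\theta_i\|L_iv'+a_i\|^2\le C\theta_j\|a\|^2 .$$
Hence $\|L_jv\|\le C\|a\|$. The induction continues up to the first $j$ for which $L_{\{1,\dots,j\}}$ dominates $L_0$. Such a $j$ exists because $L$ is bounded below. Therefore $\|L_0v\|\le C\|a\|$.

In (a) and (c) every $L_i$ dominates $L_0$. In (b), either $L_I$ is bounded below, or it has the form $(D,E)$, where $D$ is multiplication by a constant matrix and $E$ has finite rank. In the second case its range is the sum of the closed space $(D,E)((\ker D)^\perp)$ and a finite-dimensional space, so it is closed. $\square$

REMARK 1. Situations (b) and (c) allow each follower to pay only for his own control. Some hypothesis like $(\mathcal B)$ is needed. Take $\dot x=u+v$, $x(t_0)=1$, $J_1=J_l=\int v^2$ and $J_2=\int x^2$. As $\theta_1\to0$, the replies form a minimizing family for $J_2$, whose infimum $0$ is not attained. They are therefore unbounded, and the pessimistic cost is $+\infty$ for every $u$.

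DEFINITION 1. A *hierarchy* $\pi=(I_1,\dots,I_r;\theta)$ is an ordered partition of $\{1,\dots,p\}$ into nonempty *levels*, together with numbers $\theta_i>0$ whose sum over each level is $1$. The set of hierarchies is denoted by $\Pi$.

Identify $\pi$ with the matrix in $[0,\infty]^{p\times p}$ whose $(i,j)$ entry is $\theta_i/\theta_j$, $\infty$ or $0$, according as the level of $i$ equals, precedes or follows that of $j$. The one-level hierarchies form $\Delta^\circ$. Any limit of matrices $(\theta_i^k/\theta_j^k)$ is a hierarchy, in which $i$ and $j$ share a level when their limiting ratio is positive and finite. Conversely, $\pi$ is the limit as $\varepsilon\downarrow0$ of the weights proportional to $\varepsilon^s\theta_i$, $i\in I_s$. Thus $\Pi$ is a compact metrizable space in which $\Delta^\circ$ is dense.

**Theorem 1.** (REGULARITY OF THE REPLY) *Assume (LQ). Hypothesis $(\mathcal B)$ holds if and only if $(\Gamma_\theta)$ extends to a family of bounded operators $(\Gamma_\pi)_{\pi\in\Pi}$ such that $\pi\mapsto\Gamma_\pi a$ is norm continuous for every $a\in Y$.*

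*In that case $\sup_\pi\|\Gamma_\pi\|<\infty$. Moreover, for $\pi=(I_1,\dots,I_r;\theta)$ and $c\in L^2([t_0,t_1];\mathbb R^{m+n})$, the vector $\zeta=\Gamma_\pi^*c$ is the only element of $Y$ such that*
$$L_0^*c+\sum_{i=1}^pL_i^*\zeta_i=0 \tag{3}$$
*and such that, for each $s$, some sequence of controls $(w^k)$ satisfies*
$$L_iw^k\to0\quad(i\in I_1\cup\dots\cup I_{s-1}),\qquad\theta_iL_iw^k\to\zeta_i\quad(i\in I_s). \tag{4}$$

*Proof.* A continuous extension implies $(\mathcal B)$, since $\Pi$ is compact. Assume $(\mathcal B)$. The Banach–Steinhaus theorem gives $\sup_{\Delta^\circ}\|\Gamma_\theta\|<\infty$. Fix $\pi$ and let $\theta^k\to\pi$ with $\theta^k\in\Delta^\circ$. By (2),
$$\Gamma_{\theta^k}L=-L_0,\qquad\Gamma_{\theta^k}\big((\xi_i/\theta_i^k)_i\big)=0\quad\text{for }\xi\in\ker L^*. \tag{5}$$

Let $Z_s$ be the space of those $\xi\in\ker L^*$ which vanish on the levels after $I_s$. For $\xi\in Z_s$, let $\xi^{[s]}\in Y$ have the components $\xi_i/\theta_i$ on $I_s$ and $0$ elsewhere. With $\varepsilon_k=\sum_{i\in I_s}\theta_i^k$ we have
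$$(\varepsilon_k\xi_i/\theta_i^k)_i\to\xi^{[s]}.$$
By (5) and the uniform bound, $\Gamma_{\theta^k}\xi^{[s]}\to0$. So $\Gamma_{\theta^k}$ converges pointwise on the space $Y_\pi$ spanned by the range of $L$ and all the vectors $\xi^{[s]}$, and the limit depends only on $\pi$.

The space $Y_\pi$ is dense. Indeed, suppose that $\xi\ne0$ is orthogonal to it. Then $\xi\in\ker L^*$. If $I_s$ is the last level on which $\xi$ does not vanish, then $\xi\in Z_s$ and
$$0=\langle\xi,\xi^{[s]}\rangle=\sum_{i\in I_s}\|\xi_i\|^2/\theta_i>0,$$
a contradiction.

Hence $\Gamma_{\theta^k}$ converges pointwise on $Y$ to an operator $\Gamma_\pi$, which depends only on $\pi$ and obeys the same bound. If $\pi_k\to\pi$ and $a\in Y$, choose $\theta^k\in\Delta^\circ$ within $1/k$ of $\pi_k$ and with $\|\Gamma_{\theta^k}a-\Gamma_{\pi_k}a\|\le1/k$. This shows that $\Gamma_{\pi_k}a\to\Gamma_\pi a$.

We have $\Gamma_\pi L=-L_0$ and $\Gamma_\pi\xi^{[s]}=0$. By density, $\zeta=\Gamma_\pi^*c$ is characterized by (3) together with $\langle\zeta,\xi^{[s]}\rangle=0$ for all $s$ and all $\xi\in Z_s$. Let $I=I_1\cup\dots\cup I_s$. The last relation says that the vector equal to $\zeta_i/\theta_i$ on $I_s$ and to $0$ on the earlier levels is orthogonal to $\ker L_I^*$. Equivalently, this vector lies in the closure of the range of $L_I$, which is (4). $\square$

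REMARK 2. The simplex cannot replace $\Pi$ in Theorem 1. On $[0,1]$ take $\dot x=u+v_1+v_2+v_3$ and $J_i=x(1)^2+\int v_i^2$, with $P$ the identity. This falls under (b). The reply is
$$v_i=-x^u(1)\,\theta_i^{-1}\Big/\Big(1+\sum_j\theta_j^{-1}\Big).$$
If $\theta\to(1,0,0)$ with $\theta_2:\theta_3=\beta:(1-\beta)$, it tends to $-x^u(1)\,(0,1-\beta,\beta)$, which depends on $\beta$ when $x^u(1)\neq0$.

The next lemma is a version of the density theorem of Arrow, Barankin and Blackwell [1].

**Lemma 1.** *Under (LQ), $\mathcal E_{pe}(d)$ is norm dense in $\mathcal E_e(d)$.*

*Proof.* Let $v$ be efficient. The functional $J=\sum_{i=1}^pJ_i$ is nonnegative and strongly convex. Let $v_k$ minimize $J+k\sum_i\big((J_i-J_i(v))^+\big)^2$. By stationarity, $v_k$ minimizes a positive combination of the $J_i$, so it is properly efficient.

Comparison with $v$ gives $J(v_k)\le J(v)$ and $\limsup J_i(v_k)\le J_i(v)$. Every weak cluster point $v'$ therefore satisfies $J_i(v')\le J_i(v)$ for all $i$. If $v'\ne v$, their midpoint would dominate $v$. Hence $v_k\rightharpoonup v$. Since $J(v_k)\le J(v)$, strong convexity gives $v_k\to v$. $\square$

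### 3.2 The case (SC): the boundary value problem

Let $z=(x,\lambda)$ and
$$\mathcal H(t,u,\theta,z,v)=f_\theta(t,u,v,x)+\lambda^T(Ax+B_lu+Bv).$$
Subscripts on $\mathcal H$ denote derivatives. For $\theta\in\Theta+[0,1]^p$ and $b\in\mathbb R^m$, let $\kappa(t,u,\theta,z,b)$ be the unique minimizer of $\mathcal H-b^Tv$ over $U$. Put
$$G=(\mathcal H_\lambda,-\mathcal H_x)|_{v=\kappa},\qquad\ell=f_l(t,u,\kappa,x).$$
The auxiliary variable $b$ is omitted when it is zero.

Strong monotonicity of $\mathcal H_v$ shows that $\kappa$ is continuous and is globally Lipschitz in $(z,b)$. It also bounds $|\kappa|$, and the Lipschitz constant of $\kappa$ in $\theta$, by $C(1+|u|+|z|+|b|)$. Thus $G$ is Lipschitz in $z$ uniformly in all the other variables. For $(z,b)$ in a bounded set,
$$|G|+\operatorname{Lip}_{(\theta,z,b)}G\le C(1+|u|),\qquad|\ell|+\operatorname{Lip}_{(\theta,z,b)}\ell\le C(1+|u|^2). \tag{6}$$
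By the envelope formula, $G=(h_\lambda,-h_x)$, where $h=\min_U(\mathcal H-b^Tv)$ is convex in $x$ and concave in $\lambda$.

**Lemma 2.** *Let $h(t,x,\lambda)$ be any function measurable in $t$, convex in $x$ and concave in $\lambda$, and let $\psi$ be convex. Suppose that $\nabla_zh(t,\cdot)$ and $\nabla\psi$ are $C_0$-Lipschitz and that $\nabla_zh(\cdot,0)$ is integrable. Put $X=(h_\lambda,-h_x)$. For absolutely continuous arcs on $[t_0,T]$ with a prescribed value $x(t_0)$, define*
$$\operatorname{res}(z)=\big(\dot z-X(\cdot,z),\ \lambda(T)-\nabla\psi(x(T))\big)\in L^1\times\mathbb R^n.$$
*Then $\operatorname{res}(z)=0$ has exactly one solution, and*
$$\|z-z'\|_\infty\le C\|\operatorname{res}(z)-\operatorname{res}(z')\|, \tag{7}$$
*where $C$ depends only on $C_0$ and $T-t_0$.*

*Proof.* Put $(\delta x,\delta\lambda)=z-z'$, $D=\|z-z'\|_\infty$ and $r=\|\operatorname{res}(z)-\operatorname{res}(z')\|$. For each $t$,
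$$X(t,z)-X(t,z')=(N\delta x-S\delta\lambda,\ -Q\delta x-N^T\delta\lambda),$$
where $Q$ and $S$ are symmetric positive semidefinite and $N,Q,S$ have norm at most $C_0$. For smooth $h$, this follows by averaging the Hessian along the segment. In general, mollify $h$ and take a limit of the matrices.

The function $\phi=\delta\lambda^TS\delta\lambda+\delta x^TQ\delta x$ is nonnegative. It is measurable, since it equals $-(\delta\lambda,\delta x)^T(X(t,z)-X(t,z'))$. Integrating $\frac d{dt}(\delta x^T\delta\lambda)$ and using the monotonicity of $\nabla\psi$ gives $\int\phi\le CrD$.

Since $|S\delta\lambda|^2\le C_0\phi$, Gronwall's inequality yields $\|\delta x\|_\infty\le C(r+\sqrt{rD})$. Applied backwards from $T$, it yields the same bound for $\delta\lambda$. This proves (7).

Solve $\dot z=X$ with a given $\lambda(t_0)$, and consider the continuous shooting map $\lambda(t_0)\mapsto\lambda(T)-\nabla\psi(x(T))$. By (7) it is injective and has closed range. By invariance of domain its range is also open. So it is a bijection of $\mathbb R^n$. $\square$

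For $d=(t_1,u)$ and a function $\Phi(t,u,\dots)$, write $\Phi_d(t,\dots)=\mathbf 1_{[t_0,t_1]}(t)\,\Phi(t,u(t),\dots)$.

**Corollary 1.** *Assume (SC) and let $\theta\in\Theta$. The problem*
$$\dot z=G_d(t,\theta,z),\qquad x(t_0)=x_0,\qquad\lambda(T)=\nabla\psi_\theta(x(T)) \tag{8}$$
*has a unique solution $z_\theta$, which depends continuously on $\theta$ in the uniform norm. The unique minimizer of $J_\theta$ is $v_\theta(t)=\kappa(t,u(t),\theta,z_\theta(t))$.*

*Proof.* The convex functional $J_\theta$ has $L^2$ gradient $\mathcal H_v$, where $\dot\lambda=-\mathcal H_x$ and $\lambda(t_1)=\nabla\psi_\theta(x(t_1))$. So $v$ is optimal exactly when it minimizes $\mathcal H$ over $U$ almost everywhere. Now apply Lemma 2 and (6). $\square$

## 4 Equivalent formulations of problems $(\mathrm O)_\sigma$ and $(\mathrm P)_\sigma$

In the case (LQ), under $(\mathcal B)$, define
$$\Lambda(\pi,u)=P(0,x^u)+\Gamma_\pi a(u),\qquad\hat J(\pi,u)=\int_{t_0}^{t_1}f_l\big(t,u,\Lambda(\pi,u)\big)\,dt.$$
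By Theorem 1 both maps are continuous on $\Pi\times L^2$, and $\Lambda$ is affine in $u$. In the case (SC), define
$$\hat J(\theta,d)=\int_{t_0}^T\ell_d(t,\theta,z_\theta(t))\,dt .$$

**Proposition 2.** *(a) Assume (LQ) and $(\mathcal B)$, and let $\sigma\in\{e,pe\}$. The closure in $L^2$ of $\{P(v,x):v\in\mathcal E_\sigma(d)\}$ is $\Lambda(\Pi,u)$. Consequently*
$$\inf_{\mathcal E_\sigma(d)}J_l=\min_\Pi\hat J(\cdot,u),\qquad\sup_{\mathcal E_\sigma(d)}J_l=\max_\Pi\hat J(\cdot,u).$$

*(b) Under (SC) with $\Theta=\Delta$, for each of the three values of $\sigma$, this infimum and supremum equal $\min_\Delta\hat J(\cdot,d)$ and $\max_\Delta\hat J(\cdot,d)$.*

*Proof.* In (a), the set for $\sigma=pe$ is $\Lambda(\Delta^\circ,u)$, which is dense in the compact set $\Lambda(\Pi,u)$. Lemma 1 gives the case $\sigma=e$. Part (b) follows from scalarization and the continuity of $\hat J(\cdot,d)$. $\square$

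We shall use the following standard fact twice.

**Lemma 3.** *Let $\mathcal S$ be a nonempty compact metric space and $\mathcal K\subset C(\mathcal S)$ a nonempty convex set. If $\max\phi\ge0$ for all $\phi\in\mathcal K$, then some probability measure $\mu$ satisfies $\int\phi\,d\mu\ge0$ for all $\phi\in\mathcal K$.*

*Proof.* Separate $\mathcal K$ from the open convex cone of negative functions, and apply the Riesz representation theorem. $\square$

## 5 Optimality conditions for the upper level in the case (LQ)

**Lemma 4.** *Assume (LQ) and $(\mathcal B)$, and evaluate the derivatives of $f_l$ at $(t,u,\Lambda(\pi,u))$. There is exactly one pair $(q,\zeta)$, with $q$ absolutely continuous and $\zeta_i=(\zeta_i^v,\zeta_i^x,\zeta_i^f)\in Y_i$, which satisfies (4) for each $s$ and*
$$\begin{gathered}-\dot q=A^Tq+\nabla_xf_l+\sum_iQ_i^{1/2}\zeta_i^x,\qquad q(t_1)=\sum_iF_i^{1/2}\zeta_i^f,\\ \nabla_vf_l+B^Tq+\sum_iR_i^{1/2}\zeta_i^v=0.\end{gathered} \tag{9}$$
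*The gradient of $\hat J(\pi,\cdot)$ vanishes after $t_1$, and on $[t_0,t_1]$ it is*
$$\nabla_u\hat J(\pi,u)=\nabla_uf_l+B_l^Tq. \tag{10}$$
*For each $h\in L^2$, the function $(\pi,u)\mapsto\langle\nabla_u\hat J(\pi,u),h\rangle$ is continuous.*

*Proof.* By the growth assumptions, the integral functional defined by $f_l$ is $C^1$ on $L^2$. Put $c=\nabla_{(v,x)}f_l$ and note that $Pc=c$. The derivative of $\hat J(\pi,\cdot)$ in the direction $h$ is
$$\langle\nabla_uf_l,h\rangle+\langle\nabla_xf_l,x^h-x^0\rangle+\big\langle c,\Gamma_\pi(a(h)-a(0))\big\rangle,$$
where $x^0$ is $x^u$ for $u=0$. By Theorem 1 this is continuous in $(\pi,u)$.

Given $\zeta$, define $q$ by the first line of (9). Integration by parts shows that the second line is (3). So (4) and (9) hold exactly for $\zeta=\Gamma_\pi^*c$. The same integration by parts turns the derivative above into (10). $\square$

REMARK 3. In situations (a) and (b) of Proposition 1, all the $L_I$ have closed range. Then (4) says that $\zeta_i=\theta_iL_iw_s$ on $I_s$, where $w_s$ is annihilated by the $L_i$ of the earlier levels. Thus (9) is a linear boundary value problem with one auxiliary control for each level.

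### 5.1 The optimistic bilevel problem

**Theorem 2.** (NECESSARY CONDITIONS OVER THE EFFICIENT SET) *Assume (LQ) and $(\mathcal B)$. Let $(\bar u,\bar v)$, with state $\bar x$, solve $(\mathrm O)_\sigma$, where $\sigma\in\{e,pe\}$. Then there is a hierarchy $\bar\pi$ minimizing $\hat J(\cdot,\bar u)$ such that $P(\bar v,\bar x)=\Lambda(\bar\pi,\bar u)$ and the gradient (10) satisfies*
$$\langle\nabla_u\hat J(\bar\pi,\bar u),u-\bar u\rangle\ge0\qquad\text{for all }u\in\mathcal U_l.$$

*Proof.* Proposition 2 provides $\bar\pi$ with $P(\bar v,\bar x)=\Lambda(\bar\pi,\bar u)$. It also shows that $(\bar\pi,\bar u)$ minimizes $\hat J$ on $\Pi\times\mathcal U_l$. Apply Lemma 4. $\square$

Suppose that all $R_i>0$. Then $\mathcal E_e=\mathcal E_{we}$, and (2) is smooth on $\Delta$, so $\hat J$ depends only on the weights of the first level. If $\mathcal U_l$ is a ball, we recover [3, Theorem 7].

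### 5.2 The pessimistic bilevel problem

**Theorem 3.** (NECESSARY AND SUFFICIENT CONDITIONS OVER THE EFFICIENT SET) *Assume (LQ) and $(\mathcal B)$, and let $\sigma\in\{e,pe\}$. If $\bar u$ solves $(\mathrm P)_\sigma$, there is a probability measure $\mu$ on $\Pi^*=\operatorname{argmax}_\Pi\hat J(\cdot,\bar u)$ such that*
$$\int_{\Pi^*}\langle\nabla_u\hat J(\pi,\bar u),u-\bar u\rangle\,d\mu(\pi)\ge0\qquad\text{for all }u\in\mathcal U_l. \tag{11}$$
*If $f_l$ is convex in $(u,v,x)$, this condition is also sufficient for $\bar u\in\mathcal U_l$ to solve $(\mathrm P)_\sigma$.*

*Proof.* Let $h\in\mathcal U_l-\bar u$, and let $\pi_k$ maximize $\hat J(\cdot,\bar u+h/k)$. By Proposition 2 and the mean value theorem,
$$0\le k\big(\hat J(\pi_k,\bar u+h/k)-\hat J(\pi_k,\bar u)\big)=\langle\nabla_u\hat J(\pi_k,\bar u+s_kh),h\rangle$$
with $0<s_k<1/k$. Any cluster point $\pi$ of $(\pi_k)$ lies in $\Pi^*$. By Lemma 4 it satisfies $\langle\nabla_u\hat J(\pi,\bar u),h\rangle\ge0$. Lemma 3 now gives (11).

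If $f_l$ is convex in $(u,v,x)$, then each $\hat J(\pi,\cdot)$ is convex, and (11) implies
$$\max_\Pi\hat J(\cdot,u)\ge\int\hat J(\pi,u)\,d\mu\ge\int\hat J(\pi,\bar u)\,d\mu=\max_\Pi\hat J(\cdot,\bar u).\qquad\square$$

For $p=2$ we identify $\Pi$ with $\Delta$. Even then, nothing more can be said about $\mu$ in general.

**Theorem 4.** (EVERY MEASURE OCCURS) *Let $p=2$ and let $\mu_0$ be any Borel probability measure on $\Delta$. There is a problem of type (LQ), with $R_1,R_2>0$, with $f_l$ a quadratic form and with $\mathcal U_l$ a ball, which has a unique pessimistic solution and for which $\mu_0$ is the only measure satisfying (11).*

*Proof.* Take $t_0=0$, $t_1=1$, scalar controls, $\mathcal U_l=\{\|u\|_2\le1\}$, and
$$\dot x_1=u+v,\qquad\dot x_2=u,\qquad\dot x_3=0,\qquad x(0)=(0,0,1).$$
We identify leader's controls that agree on $[0,1]$. Let $J_i=\int_0^1(x_1^2+i\,v^2)\,dt$ for $i=1,2$. Put $k=k(\theta)=(\theta_1+2\theta_2)^{-1/2}$ and
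$$\phi_\theta(t)=\frac{\sinh(k(1-t))}{k\cosh k},\qquad\bar\phi=\int\phi_\theta\,d\mu_0(\theta),\qquad f_l=u^2+x_3\big(x_1+\bar\phi'(t)x_2\big).$$

For $\theta\in\Delta^\circ$ write $\zeta_i=\theta_iL_iw$ and $y(t)=\int_0^tw$. System (9) gives
$$-\dot q_1=1+y,\qquad\dot y=-k^2q_1,\qquad-\dot q_2=\bar\phi',\qquad y(0)=q_1(1)=q_2(1)=0.$$
Hence $q_1=\phi_\theta$ and $q_2=-\bar\phi$. Since $\hat J(\theta,0)=0$, formula (10) gives
$$\hat J(\theta,u)=\int_0^1\big(u^2+(\phi_\theta-\bar\phi)u\big)\,dt.$$
By continuity this holds on all of $\Delta$. Integrating against $\mu_0$ shows that $\max_\theta\hat J(\theta,u)\ge\int_0^1u^2$. So $\bar u=0$ is the unique solution, and $\Pi^*=\Delta$.

Condition (11) now says that $\int\phi_\theta\,d(\mu-\mu_0)=0$ on $[0,1]$. Expanding in powers of $1-t$ gives
$$\int\frac{k^{2j}}{\cosh k}\,d(\mu-\mu_0)=0\qquad\text{for all }j\ge0.$$
The function $k^2$ is injective on $\Delta$, so polynomials in $k^2$ are dense in $C(\Delta)$. Hence $\mu=\mu_0$. $\square$

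REMARK 4. These problems satisfy the hypotheses of [3, Theorem 9], and those of [3, Theorem 10] with $\underline t=\bar t$. Both statements would give $\nabla_u\hat J(\bar\theta,0)=0$ for some $\bar\theta$, which is impossible unless $\mu_0$ is a Dirac mass. The proof in [3] uses that $\bar u$ minimizes $\hat J(\bar\theta,\cdot)$, but a minimax point need not be a saddle point.

## 6 Optimality conditions for the upper level in the case (SC)

### 6.1 The pessimistic bilevel problem

Assume (SC). Let $\bar d=(\tau,\bar u)$ minimize $\max_\Theta\hat J(\cdot,d)$ over $\mathcal D$. For $\Theta=\Delta$, this means that $\bar d$ solves $(\mathrm P)_\sigma$, for any of the three values of $\sigma$. Put $\Theta^*=\operatorname{argmax}_\Theta\hat J(\cdot,\bar d)$. From now on, $z_\theta$ and $v_\theta$ refer to $\bar d$.

Let $N_S$ denote the limiting normal cone to a closed set $S$ [16], and let $\mathcal N$ be the graph of $N_U$. For symmetric $R\ge\alpha I$, $(v,\eta)\in\mathcal N$ and $c\in\mathbb R^m$, put
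$$W(R,v,\eta,c)=\{w\in\mathbb R^m:\ -(c+Rw,\,w)\in N_{\mathcal N}(v,\eta)\}.$$
The map $W$ has closed graph [16, Proposition 6.6]. Since $N_U$ is maximal monotone, $(\xi,-w)\in N_{\mathcal N}(v,\eta)$ implies $\xi^Tw\ge0$ [15, Theorem 2.1]. Hence $|w|\le|c|/\alpha$ on $W$. If $U=\mathbb R^m$, then $W=\{-R^{-1}c\}$.

DEFINITION 2. An *extremal* is a quadruple $(\theta,y,q,w)$, with $\theta\in\Theta^*$, with $y,q$ absolutely continuous on $[t_0,\tau]$ and $w\in L^2$, such that
$$\dot y=Ay+Bw,\qquad y(t_0)=0, \tag{12}$$
$$-\dot q=A^Tq+\nabla_xf_l+\mathcal H_{xx}y+\mathcal H_{xv}w,\qquad q(\tau)=\nabla^2\psi_\theta\,y(\tau), \tag{13}$$
$$w(t)\in\operatorname{co}W\big(\mathcal H_{vv},\ v_\theta,\ -\mathcal H_v,\ \nabla_vf_l+B^Tq+\mathcal H_{vx}y\big)\quad\text{a.e.}, \tag{14}$$
$$g\in N_\Theta(\theta),\quad\text{where }g_i=\nabla\psi_i^Ty(\tau)+\int_{t_0}^\tau\big(\nabla_xf_i^Ty+\nabla_vf_i^Tw\big)\,dt. \tag{15}$$
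All data are evaluated along $(\bar u,v_\theta,z_\theta)$. The *leader's Hamiltonian* of the extremal is
$$H(t,u)=\ell(t,u,\theta,z_\theta(t))+(q(t),-y(t))^TG(t,u,\theta,z_\theta(t)).$$

We now describe the variations. Let $\mathcal L$ be the set of $t\in\,]t_0,\tau[$ such that $\bar u(t)\in U_l$ and $\varepsilon^{-1}\int_t^{t+\varepsilon}|\bar u-\bar u(t)|^2\to0$ as $\varepsilon\downarrow0$. It has full measure. Let $\mathcal V$ be the convex cone of signed measures on $[t_0,\tau]\times U_l$ generated by:

(a) $\delta_{(t,u)}-\delta_{(t,\bar u(t))}$, for $t\in\mathcal L$ and $u\in U_l$;

(b) $\delta_{(\tau,u)}$, for $u\in U_l$, provided that $\tau<\bar t$;

(c) $-\delta_\tau\otimes\gamma$, provided that $\tau>\underline t$ and $\bar u$ is essentially bounded near $\tau$.

In (c), $\gamma$ is a fixed weak limit of the distributions of $\bar u$ under normalized Lebesgue measure on $[\tau-r_k,\tau]$, for some sequence $r_k\downarrow0$. It is a probability measure with compact support in $U_l$.

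**Lemma 5.** *For each $\omega\in\mathcal V$ there are $\varepsilon_k\downarrow0$ and decisions $d_k=(t_1^k,u_k)$, satisfying all the leader's constraints except perhaps $\|u_k\|_2\le\rho$, with the following properties.*

*1. We have $t_1^k\to\tau$ and $|u_k|\le|\bar u|+C$. For almost every $t$, $u_k(t)=\bar u(t)$ for all large $k$.*

*2. If continuous functions $\varphi_k$ on $[t_0,T]\times U_l$ converge locally uniformly to $\varphi$, and $|\varphi_k|\le C(1+|u|^2)$, then*
$$\frac1{\varepsilon_k}\Big(\int_{t_0}^{t_1^k}\varphi_k(t,u_k)\,dt-\int_{t_0}^\tau\varphi_k(t,\bar u)\,dt\Big)\to\int\varphi\,d\omega. \tag{16}$$

*Proof.* Write $\omega$ as a finite positive combination of generators. If (c) occurs with coefficient $\beta$, take $\varepsilon_k=r_k/\beta$ and stop the control at $\tau-r_k$. Otherwise take $\varepsilon_k=1/k$. For each term (b) with coefficient $\beta$, then append an interval of length $\beta\varepsilon_k$ carrying the value $u$. For each term (a) with coefficient $\beta$, put $u_k=u$ on an interval of length $\beta\varepsilon_k$ just after $t$, using adjacent intervals when $t$ is repeated.

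For large $k$ this defines $d_k$, and property 1 is clear. In (16), the appended intervals are handled by continuity, and the removed interval by the definition of $\gamma$. For $t\in\mathcal L$, the functions $s\mapsto\bar u(t+\varepsilon_ks)$ tend to $\bar u(t)$ in $L^2_{\rm loc}[0,\infty[$, so Vitali's theorem handles the terms (a). $\square$

Let $\mathcal V_0=\mathcal V$ if $\|\bar u\|_2<\rho$, and otherwise let $\mathcal V_0=\{\omega\in\mathcal V:\int|u|^2d\omega<0\}$. This set is convex. It is nonempty, because $0\in U_l$ and, in the second case, $\bar u\ne0$. For $\omega\in\mathcal V_0$, formula (16) with $\varphi_k=|u|^2$ shows that $d_k\in\mathcal D$ for large $k$.

The proof of the next lemma uses mollification, as in Warga [21]. We also interpolate between two decisions, so that (15) is obtained with the same adjoint arcs.

**Lemma 6.** *There is a constant $C_1$ such that, for each $\omega\in\mathcal V_0$, some extremal satisfies $\|(y,q)\|_\infty\le C_1$ and $\int H\,d\omega\ge0$.*

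*Proof.* **Step 1: smoothing.** Take $\varepsilon_k<1$ and $d_k\in\mathcal D$ from Lemma 5. Let $\chi$ be a smooth probability density with compact support in $]0,1[^{\,p+2n+m}$. For $\Phi\in\{G,\ell\}$ put
$$\Phi^k(t,u,\theta,z)=\int\Phi(t,u,\theta+\varepsilon_k^2\theta',z+\varepsilon_k^2z',\varepsilon_k^2b')\,\chi(\theta',z',b')\,d\theta'dz'db',$$
$$\Phi^{k,s}=(1-s)\Phi^k_{\bar d}+s\,\Phi^k_{d_k}.$$
These functions are smooth in $(\theta,z)$ for $\theta$ near $\Theta$. The hypotheses of Lemma 2 are preserved by averaging and hold for the zero field. So the lemma applies to $G^{k,s}$ for $(\theta,s)\in\Theta\times[0,1]$, with a uniform constant.

Let $z$ solve (8) with $G^{k,s}$ in place of $G_d$, and put $j_k(\theta,s)=\int_{t_0}^T\ell^{k,s}(t,\theta,z)\,dt$. The shooting map is $C^1$, and by (7) its derivative in $\lambda(t_0)$ is invertible. Hence $z$ and $j_k$ are $C^1$ in $(\theta,s)$.

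Comparison with a constant arc in (7) bounds all the trajectories uniformly. Then (6) and (7) give
$$|j_k(\theta,0)-\hat J(\theta,\bar d)|+|j_k(\theta,1)-\hat J(\theta,d_k)|\le C\varepsilon_k^2.$$
With property 1 of Lemma 5, they also give $z\to z_\theta$ and $j_k(\theta,s)\to\hat J(\theta,\bar d)$, uniformly in $(\theta,s)$.

The function $m_k(s)=\max_\Theta j_k(\cdot,s)$ is Lipschitz. By optimality of $\bar d$, it satisfies $m_k(1)-m_k(0)\ge-C\varepsilon_k^2$. So at some $s_k\in\,]0,1[$ it has a derivative $m_k'(s_k)\ge-C\varepsilon_k^2$. Let $\theta^k$ maximize $j_k(\cdot,s_k)$. The function $m_k-j_k(\theta^k,\cdot)$ is minimal at $s_k$, and therefore
$$\partial_sj_k(\theta^k,s_k)\ge-C\varepsilon_k^2,\qquad\nabla_\theta j_k(\theta^k,s_k)\in N_\Theta(\theta^k). \tag{17}$$
Along a subsequence, $\theta^k\to\theta\in\Theta^*$. The corresponding trajectories $z_k$ tend uniformly to $z_\theta$.

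**Step 2: adjoint arcs.** Write $\mathcal P_k=\ell^{k,s_k}+(q_k,-y_k)^TG^{k,s_k}$. Define $(y_k,q_k)$ by the following linear problem along $(\theta^k,z_k)$:
$$(-\dot q_k,\dot y_k)=\nabla_z\mathcal P_k,\qquad y_k(t_0)=0,\qquad q_k(T)=\nabla^2\psi_{\theta^k}\,y_k(T). \tag{18}$$
If $N,Q,S$ are the blocks of $\partial_zG^{k,s_k}$, named as in Lemma 2, the equations read
$$\dot y_k=Ny_k-Sq_k+\nabla_\lambda\ell^{k,s_k},\qquad\dot q_k=-Qy_k-N^Tq_k-\nabla_x\ell^{k,s_k}.$$
Lemma 2 applies to this problem. It gives a unique solution, bounded by $C\|\nabla_z\ell^{k,s_k}\|_1$. By (6) and $\|u_k\|_2\to\|\bar u\|_2$, this bound is eventually at most a constant $C_1$ independent of $\omega$.

The derivatives of $(y_k,q_k)$ are dominated by $C(1+|\bar u|^2)$. So a subsequence converges uniformly to some $(y,q)$, which is constant after $\tau$.

Differentiate the boundary value problem with respect to the parameters, and integrate by parts against $(q_k,-y_k)$. At $(\theta^k,s_k)$ this yields
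$$\partial_{\theta_i}j_k=\nabla\psi_i^Ty_k(T)+\int_{t_0}^T\partial_{\theta_i}\mathcal P_k\,dt,\qquad\partial_sj_k=\int_{t_0}^{t_1^k}\varphi_k(t,u_k)\,dt-\int_{t_0}^\tau\varphi_k(t,\bar u)\,dt. \tag{19}$$
Here $\varphi_k(t,u)$ is the value of $\ell^k+(q_k,-y_k)^TG^k$ at $(t,u,\theta^k,z_k(t))$. These functions satisfy the assumptions of Lemma 5, with limit $H$. Hence (16) and (17) give $\int H\,d\omega\ge0$.

**Step 3: derivatives of $\kappa$.** Fix $t<\tau$ and $u=\bar u(t)$. By Rademacher's theorem, $\kappa(t,u,\cdot)$ is differentiable almost everywhere. At a point of differentiability put
$$v=\kappa,\qquad M=\partial_b\kappa,\qquad R=\mathcal H_{vv},\qquad\eta=b-\mathcal H_v,$$
$$c=\nabla_vf_l+B^Tq_k(t)+\mathcal H_{vx}y_k(t),\qquad\tilde w=-M^Tc.$$

Let the weight and $z$ vary, and adjust $b$ so that $b-\mathcal H_v$, evaluated at the fixed $v$, stays equal to $\eta$. Then $\kappa$ stays equal to $v$. Thus $\partial_{(\theta,z)}\kappa=-M\,\partial_{(\theta,z)}\mathcal H_v$. By the chain rule, the derivatives of $\ell+(q_k,-y_k)^TG$ in $x$, $\lambda$ and $\theta_i$ are, respectively,
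$$A^Tq_k+\nabla_xf_l+\mathcal H_{xx}y_k+\mathcal H_{xv}\tilde w,\qquad Ay_k+B\tilde w,\qquad\nabla_xf_i^Ty_k+\nabla_vf_i^T\tilde w. \tag{20}$$

The map $b\mapsto(\kappa,\ b-\mathcal H_v|_{v=\kappa})$ is a bi-Lipschitz parametrization of $\mathcal N$, with inverse $(v,\eta)\mapsto\eta+\mathcal H_v$. So the tangent cone to $\mathcal N$ at $(v,\eta)$ is $\{(Me,e-RMe):e\in\mathbb R^m\}$. The scalar product of such a vector with $(c+R\tilde w,\tilde w)$ is $(M^Tc+\tilde w)^Te=0$. Therefore
$$\tilde w\in W(R,v,\eta,c). \tag{21}$$

**Step 4: passage to the limit.** Let $w_k(t)$ be the $\chi$-average of $\tilde w$ over the points used to define $G^k(t,\bar u(t),\theta^k,z_k(t))$. It is measurable, and (21) gives $|\tilde w|,|w_k|\le C(1+|\bar u|)$. Along a subsequence, $w_k\rightharpoonup w$ in $L^2$.

For almost every $t<\tau$ and all large $k$, the derivatives of $\mathcal P_k$ are the averages of (20). For $t>\tau$ they eventually vanish. The points of averaging shrink to $(\theta,z_\theta(t),0)$. We may therefore evaluate the coefficients in (20) along $(\bar u,v_\theta,z_\theta)$ and replace $\tilde w$ by $w_k$. The error tends to zero almost everywhere and is dominated by $C(1+|\bar u|^2)$, so it tends to zero in $L^1$.

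Now (18) gives (12) and (13). Formula (19) gives $\nabla_\theta j_k\to g$, and then (17) gives (15).

Finally, $W$ is locally bounded and has closed graph. By (21), the distance from $w_k(t)$ to the compact convex set in (14) tends to zero for almost every $t$. Mazur's lemma gives (14). $\square$

**Theorem 5.** (MAXIMUM PRINCIPLE WITH CONSTRAINED FOLLOWERS AND FREE FINAL TIME) *Assume (SC), and let $(\tau,\bar u)$ minimize $\max_\Theta\hat J(\cdot,d)$ over $\mathcal D$. There are a probability measure $\mu$ on a compact metric space $\mathcal S$ of extremals and a number $\nu\ge0$, with $\nu=0$ if $\|\bar u\|_2<\rho$, such that*
$$\bar H(t,u)=\int_{\mathcal S}H(t,u)\,d\mu+\nu|u|^2$$
*has the following properties:*

*(i) $\bar H(t,\bar u(t))=\min_{u\in U_l}\bar H(t,u)$ for almost every $t\in[t_0,\tau]$;*

*(ii) $\inf_{u\in U_l}\bar H(\tau,u)\ge0$ if $\tau<\bar t$;*

*(iii) $\inf_{u\in U_l}\bar H(\tau,u)\le0$ if $\tau>\underline t$ and $\bar u$ is essentially bounded near $\tau$.*

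*The boundedness in (iii) is automatic if $U_l$ is bounded, or if $f_l\ge\beta|u|^2-C(1+|x|^2)$ for some $\beta>0$.*

*Proof.* Let $\mathcal S$ be the set of extremals with $\|(y,q)\|_\infty\le C_1$. It is nonempty by Lemma 6. Give it the usual topology in $\theta$, the uniform topology in $(y,q)$ and the weak $L^2$ topology in $w$.

On $\mathcal S$, relations (12)–(14) give $|w|+|\dot y|+|\dot q|\le C(1+|\bar u|)$. So $\mathcal S$ is metrizable and relatively compact. It is closed: the set $\Theta^*$ is compact, $z_\theta$ is continuous in $\theta$, and (12)–(15) pass to the limit as in Step 4.

Each $\omega\in\mathcal V$ has compact support, so $\int H\,d\omega$ is a continuous function on $\mathcal S$. It is linear in $\omega$. By Lemmas 6 and 3, there is a probability measure $\mu$ such that
$$\iint H\,d\mu\,d\omega\ge0\qquad\text{for all }\omega\in\mathcal V_0.$$

If $\|\bar u\|_2<\rho$, put $\nu=0$. Otherwise consider the convex cone
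$$\Big\{\Big(\iint H\,d\mu\,d\omega,\ \int|u|^2d\omega\Big):\ \omega\in\mathcal V\Big\}\subset\mathbb R^2.$$
It misses the open negative quadrant, so some nonzero pair $(\nu_0,\nu)\ge0$ is nonnegative on it. Since $\mathcal V_0\ne\emptyset$, we have $\nu_0>0$, and we normalize $\nu_0=1$.

In both cases $\int\bar H\,d\omega\ge0$ for all $\omega\in\mathcal V$. The generators (a) and (b) give (i) and (ii). The generator (c) gives $\int\bar H(\tau,u)\,d\gamma(u)\le0$, which implies (iii).

Property (i) holds without any boundedness of $\bar u$. Under the stated lower bound on $f_l$, it gives
$$\beta|\bar u(t)|^2-C(1+|\bar u(t)|)\le\bar H(t,\bar u(t))\le\bar H(t,0)\le C\quad\text{a.e.}$$
So $\bar u$ is essentially bounded. $\square$

### 6.2 The optimistic bilevel problem

**Corollary 2.** *Assume (SC), and let $(\bar\theta,\bar d)$ minimize $\hat J$ over $\Theta\times\mathcal D$. Then the conclusions of Theorem 5 hold with $\mu$ carried by solutions of (12)–(14) for $\theta=\bar\theta$. If $U=\mathbb R^m$, there is only one such solution, and it satisfies $-g\in N_\Theta(\bar\theta)$.*

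*Proof.* Apply Theorem 5 with $\{\bar\theta\}$ in place of $\Theta$.

If $U=\mathbb R^m$, the implicit function theorem shows that $\kappa$ is $C^1$ in $(\theta,z,b)$ for $\theta$ near $\Theta$, with $M=R^{-1}$. The computations (18)–(20) then apply without smoothing. They identify (12)–(14) with the uniquely solvable problem (18), and they give $g=\nabla_\theta\hat J(\bar\theta,\bar d)$. Since $\bar\theta$ minimizes $\hat J(\cdot,\bar d)$ over $\Theta$, we obtain $-g\in N_\Theta(\bar\theta)$. $\square$

REMARK 5. By the same uniqueness, the measure in Theorem 5 is simply a measure on $\Theta^*$ when $U=\mathbb R^m$. Theorem 5 thus replaces [3, Theorems 9 and 10], and Corollary 2 is the counterpart of [3, Theorem 8]. The continuity of $\bar u$ at the final time, which [3] assumes when that time is free, is not needed.
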